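\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=0.80in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\begin{document}

\noindent {\bf\large Large deviations in Hilbert space under the weak law of large numbers alone}

\vskip 0.3cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent {\bf Abstract}~~Let $S_n$ be the row sums of a row-wise i.i.d. triangular array in a real separable Hilbert space, and assume only that $S_n\rightarrow_{\PP}0$. We determine $\log\PP(\|S_n\|>s)$ for all large $n$, up to a factor $1\pm\eps$ and a shift of $s$ by $\pm\eps$, where $\eps>0$ is arbitrary. No moment, tail regularity or compactness condition is imposed, and the speed of decay is arbitrary. The formula combines a bounded number of big jumps with the variational problem
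\[
\inf\Big\{n\Ent(\nu|\mu)+\tfrac12\tr(Z-\Id-\log Z);~\|u+nm_\nu\|^2+n\tr(Z\Sigma_\nu)>s^2\Big\}.
\]
Here $u$ is the sum of the big jumps, $\mu$ is the law of a small summand, $m_\nu$ and $\Sigma_\nu$ are the mean and covariance of $\nu$, and $\Id\preceq Z\preceq K\,\Id$ for a large constant $K$. An example shows that the operator $Z$ cannot be omitted, so that big jumps and changes of the marginal law do not account for all large deviations in infinite dimensions.

~\\

\noindent {\bf Keywords}~~Weak law of large numbers $\cdot$ Large deviations $\cdot$ Hilbert space $\cdot$ Big jumps $\cdot$ Relative entropy

\vskip 0.3cm

\noindent {\bf Mathematics Subject Classification (2020)}~~Primary 60F10 $\cdot$ Secondary 60B12 $\cdot$ 60G50

\section{Introduction}

Let $\{X,X_n;~n\ge1\}$ be independent and identically distributed (i.i.d.) random vectors in a real separable Banach space, and let $S_n=X_1+\cdots+X_n$. The weak law of large numbers (WLLN) with norming constants $b_n$ says that $\PP(\|S_n\|>sb_n)\to0$ for each $s>0$. We ask how fast this happens, on the logarithmic scale.

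The classical answers each concern one class of distributions. When all exponential moments are finite and $b_n=n$, the exponent is that of Cram\'er (1938); see Donsker and Varadhan (1976) and Bahadur and Zabell (1979). In the range of moderate deviations it is Gaussian; see Ledoux (1992). For stretched exponential tails, big jumps compete with the Gaussian behavior; see Nagaev (1969) and Brosset, Klein, Lagnoux, and Petit (2020) on the line. Gantert, Prochno, and Tuchel (2026) proved a principle of few big jumps in $\mathbb R^d$.

Li and Miao (2020) asked whether an analogue of Cram\'er's theorem holds when nothing but the WLLN is assumed. Extending work of Gantert (2000) and Hu and Nyrhinen (2004), they found the answer at speed $\log n$.

\begin{theorem}
{\rm (Li and Miao (2020, Theorem 2.1))} Let $0<p<2$ and suppose that $S_n/n^{1/p}\rightarrow_{\PP}0$. Let $-\bar\beta$ and $-\underline\beta$ be the upper and lower limits of $\log\PP(\|X\|>t)/\log t$ as $t\to\infty$. Then, for each $s>0$, the upper and lower limits of $\log\PP(\|S_n\|>sn^{1/p})/\log n$ are $1-\bar\beta/p$ and $1-\underline\beta/p$.
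\end{theorem}

If the decay is slower or faster than every power of $n$, this theorem gives only $0$ or $-\infty$. A full answer must therefore find the speed as well as the exponent. On the line, the following result does so within a factor of two.

\begin{theorem}
{\rm (Hahn and Klass (1997))} For arbitrary i.i.d. real random variables there is a function $F_n(a)$, built from the probability of a large summand and a truncated exponential bound, such that $cF_n(a)^2\le\PP(S_n\ge na)\le2F_n(a)$, where $c>0$ is universal.
\end{theorem}

For vectors, the general inequalities of Ledoux and Talagrand (1991, Chapter 6), Gin\'e, Lata{\l}a, and Zinn (2000), and Hitczenko and Montgomery-Smith (2001) likewise lose constant factors.

We answer the question of Li and Miao for the norm of a Hilbert space, for every distribution, every norming sequence for which the WLLN holds, and every speed. In the results above, a deviation is produced by a few big jumps, by a change of the common law of the summands, or by both. In infinite dimensions there is a third mechanism. A change of law can create many rare summands that are nearly orthogonal. Their sum is then lengthened most cheaply by making them weakly dependent, and the price of this dependence is a Gaussian log-determinant. We prove that these three mechanisms give the exact exponent and that the first two do not. In particular the mean-field approximation, which is exact for functions of low complexity (Chatterjee and Dembo (2016), Eldan (2018)), can fail here, and the determinant is the whole correction.

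The main step is Lemma 3.5, a large deviation counterpart of the principle of Sudakov (1978) and Diaconis and Freedman (1984) that typical projections are Gaussian. We show that a log-Laplace transform nearly solves the heat equation and has slow growth. As in Liouville's theorem, its gradient is then nearly affine, with coefficients that can be read from very noisy observations. Several ideas are borrowed: Gaussian tilting from the stochastic localization of Eldan (2013), smoothing by a large Gaussian noise from Lata{\l}a (2006), and replicas and the Hubbard--Stratonovich field from statistical mechanics. A related splitting into a tilted part and a Gaussian part occurs for matrices with independent entries in Cook, Ducatez, and Guionnet (2023).

Section 2 contains the statements, Section 3 the lemmas, and Section 4 the proofs.

\section{Statement of the main results}

From now on $\HH$ is a real separable Hilbert space. For a probability measure $\nu$ on $\HH$ with bounded support, $m_\nu$ is its mean and $\Sigma_\nu$ its covariance operator. Relative entropy is written $\Ent(\nu|\mu)$. For $K\ge1$, let $\mathcal Z_K$ be the set of self-adjoint operators $Z$ such that $\Id\preceq Z\preceq K\,\Id$ and $Z-\Id$ has finite rank. Put
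\[
\Phi(Z)=\tfrac12\tr(Z-\Id-\log Z).
\]
For $\mu$ with bounded support, $u\in\HH$ and $s>0$, define
\begin{equation}\label{rate}
\Lambda^K_{n,\mu}(u,s)=\inf\Big\{n\Ent(\nu|\mu)+\Phi(Z);~Z\in\mathcal Z_K,~\|u+nm_\nu\|^2+n\tr(Z\Sigma_\nu)>s^2\Big\},
\end{equation}
where $\nu$ ranges over probability measures $\nu\ll\mu$, and $\inf\emptyset=\infty$. We call $n\Ent(\nu|\mu)+\Phi(Z)$ the cost of $(\nu,Z)$. The first theorem deals with small summands and is uniform in the distribution.

\begin{theorem}
Let $s>0$ and $0<\eps<1\wedge s$. There is $K_0=K_0(s,\eps)$, and for each $K\ge K_0$ there is $\eta_0=\eta_0(s,\eps,K)>0$, with the following property. Let $X_1,\dots,X_n$ be i.i.d. in $\HH$ with law $\mu$ and sum $S_n$. If
\[
n\ge1/\eta_0,\qquad\|X_1\|\le\eta_0~\mbox{a.s.},\qquad\E\|S_n\|^2\le\eta_0,
\]
then, for all $u\in\HH$,
\begin{equation}\label{core}
\tfrac12\exp\big\{-(1+\eps)\Lambda^K_{n,\mu}(u,s+\eps)\big\}\le\PP(\|u+S_n\|>s)\le\exp\big\{-(1-\eps)\Lambda^K_{n,\mu}(u,s-\eps)\big\}.
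\end{equation}
\end{theorem}

Now let $X_{n,1},\dots,X_{n,n}$ be i.i.d. in $\HH$ for each $n$, with arbitrary laws. For $0<\eta<1$, let $N_n$ be the number and $U_n$ the sum of those $X_{n,i}$ whose norm exceeds $\eta$. Let $\mu_n^\eta$ be the law of $X_{n,1}$ given $\|X_{n,1}\|\le\eta$; under the WLLN it is defined for all large $n$. Set
\begin{equation}\label{F}
F_n^{K,\eta}(s)=\E\Big(\exp\big\{-\Lambda^K_{n,\mu_n^\eta}(U_n,s)\big\};~N_n\le\eta^{-3}\Big).
\end{equation}
The function (\ref{rate}) is upper semicontinuous in $u$, hence measurable. However large $n$ is, (\ref{F}) involves integration over at most $\eta^{-3}$ summands.

\begin{theorem}
Let $s>0$ and $0<\eps<1\wedge s$. There is $K_1=K_1(s,\eps)$, and for each $K\ge K_1$ there is $\eta_1=\eta_1(s,\eps,K)>0$, with the following property. If
\[
S_n=X_{n,1}+\cdots+X_{n,n}\rightarrow_{\PP}0,
\]
then, for each $0<\eta\le\eta_1$ and all sufficiently large $n$,
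\begin{equation}\label{main}
F_n^{K,\eta}(s+\eps)^{1+\eps}\le\PP(\|S_n\|>s)\le F_n^{K,\eta}(s-\eps)^{1-\eps}.
\end{equation}
\end{theorem}

For a single sequence this gives the upper and lower exponents at every speed.

\begin{theorem}
Let $\{X,X_n;~n\ge1\}$ be i.i.d. in $\HH$ with partial sums $S_n$, and suppose that $S_n/b_n\rightarrow_{\PP}0$, where $b_n>0$. Define $F_n^{K,\eta}$ from $X_{n,i}=X_i/b_n$. Let $0<v_n\to\infty$. Then, for all but countably many $s>0$,
\[
\limsup_{n\to\infty}\frac1{v_n}\log\PP(\|S_n\|>sb_n)=\lim_{K\to\infty}\limsup_{\eta\to0}\limsup_{n\to\infty}\frac1{v_n}\log F_n^{K,\eta}(s)
\]
and
\[
\liminf_{n\to\infty}\frac1{v_n}\log\PP(\|S_n\|>sb_n)=\lim_{K\to\infty}\limsup_{\eta\to0}\liminf_{n\to\infty}\frac1{v_n}\log F_n^{K,\eta}(s).
\]
Each identity holds at every continuity point of its left side, viewed as a function of $s$ with values in $[-\infty,0]$.
\end{theorem}

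The choice $K=1$ allows only big jumps and a change of the marginal law. The last theorem shows that this choice can give the wrong exponent, even in the setting of Theorem 1.1.

\begin{theorem}
Let $0<p<2$ and $b_n=n^{1/p}$. There are a symmetric $\ell_2$-valued $X$ with $\E\|X\|^p<\infty$ and $S_n/n^{1/p}\rightarrow_{\PP}0$, and integers $n_j\uparrow\infty$, such that for each $0<\eta<1$ and all large $j$,
\[
\PP\big(\|S_{n_j}\|>n_j^{1/p}\big)\ge e^{-0.8j^2}\qquad\mbox{while}\qquad F_{n_j}^{1,\eta}(0.95)\le e^{-0.9j^2}.
\]
\end{theorem}

\begin{remark}
When $Z=\Id$, the constraint in (\ref{rate}) says that $\E\|u+S_n\|^2>s^2$ for independent summands with law $\nu$. The operator $Z$ inflates the covariance of the sum while the marginal law stays fixed, and $\Phi(Z)$ is the relative entropy of $N(0,Z)$ with respect to $N(0,\Id)$. If $n\tr\Sigma_\nu$ is negligible, as for a bounded $X$ with $b_n/\sqrt n\to\infty$, only the mean matters and (\ref{rate}) is Cram\'er's variational problem.
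\end{remark}

\begin{remark}
The proofs give no explicit value of $\eta_0$. They use the inner product throughout, so that, unlike Theorem 1.1, the results say nothing about other Banach spaces.
\end{remark}

\section{Preliminary lemmas}

In this section all vectors lie in $\mathbb R^d$, and no constant depends on $d$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\HS$ the Hilbert--Schmidt norm. Mutual information is written $I(\cdot\,;\cdot)$, and $B_t$ is a standard Brownian motion, independent of the other given variables. The first lemma collects standard facts.

\begin{lemma}
Let $P$ be a probability measure. Let $\xi$ have law $Q$, and conditional law $Q_\omega$ given another random variable $\omega$. For integrable $\psi$,
\begin{gather}
\int\psi\,dQ\le\Ent(Q|P)+\log\int e^\psi dP,\label{DV}\\
\E\Ent(Q_\omega|P)=\Ent(Q|P)+I(\xi;\omega),\label{chain}\\
\E\psi(\xi,\omega)\le I(\xi;\omega)+\E\log\int e^{\psi(x,\omega)}Q(dx),\label{DVc}\\
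Q(A)\log\frac1{P(A)}\le\Ent(Q|P)+\log2,\qquad\int\Big(\log\frac{dQ}{dP}\Big)^+dQ\le\Ent(Q|P)+1.\label{event}
\end{gather}
For bounded $\psi$, equality holds in (\ref{DV}) when $dQ\propto e^\psi dP$. If $\log\E e^{\ip z\xi}\le R\|z\|^2$ for all $z$, then
\begin{equation}\label{subg}
|\E\ip\xi{y(\omega)}|\le2\big(R\,I(\xi;\omega)\,\E\|y(\omega)\|^2\big)^{1/2}.
\end{equation}
Also $I(\xi;\xi+B_1)\le\frac12\log\det(\Id+\Cov\xi)\le\frac12\E\|\xi\|^2$. The entropy relative to a product measure is at least the sum of the relative entropies of the marginals.
\end{lemma}

Here (\ref{DVc}) is (\ref{DV}) applied conditionally, and (\ref{subg}) follows from (\ref{DVc}) with $\psi=a\ip\xi{y(\omega)}$ on optimizing $a$.

\begin{lemma}
Let $\zeta$ be a finite sum of independent centered vectors $\zeta_i$ with $\|\zeta_i\|\le\rho$. Let $w$ be a fixed vector, $\Gamma=\Cov\zeta$, and $M=\E\|w+\zeta\|^2>0$. Then
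\[
\Var\|w+\zeta\|^2\le(12\|\Gamma\|+3\rho^2)M,\qquad\E\|w+\zeta\|^4\le13M^2+3\rho^2M,
\]
\[
\PP\big(\|w+\zeta\|^2>M/2\big)\ge M/(52M+12\rho^2).
\]
\end{lemma}

\noindent{\it Proof}~~The terms $2\ip w\zeta$, $\sum_{i\ne j}\ip{\zeta_i}{\zeta_j}$ and $\sum\|\zeta_i\|^2$ have variances at most $4\|\Gamma\|\|w\|^2$, $2\tr\Gamma^2$ and $\rho^2\tr\Gamma$. Since $M=\|w\|^2+\tr\Gamma$, the first two bounds follow. The third is the Paley--Zygmund inequality.~~$\Box$

\vskip 0.2cm

Part (i) of the next lemma is standard Hermite analysis (see Janson (1997)). Part (ii) is the innovation theorem (see Liptser and Shiryaev (2001, Chapter 7)). Part (iii) follows from Girsanov's theorem (see Lehec (2013, Proposition 1)).

\begin{lemma}
(i)~~If $G,G'$ are jointly Gaussian with canonical correlations at most $\varrho$, then $\E(\cdot|G')$ maps the $q$th Hermite chaos of $G$ into that of $G'$ with norm at most $\varrho^q$. If $f$ is smooth and Lipschitz and $f(B_t)$ has chaos components $J_q$, then $J_1=(\E\nabla f(B_t))B_t$ and $t\,\E\|\nabla f(B_t)\|_\HS^2=\sum_qq\,\E\|J_q\|^2$.\\
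(ii)~~If $x$ is bounded and $Y_t=tx+B_t$, then $\E(x|Y_t)$ is a martingale and $Y_t-\int_0^t\E(x|Y_a)\,da$ is a standard Brownian motion, both in the filtration of $Y$.\\
(iii)~~If $B$ is a Brownian motion in some filtration and $a_t$ is bounded and progressively measurable, then the law of $B_T+\int_0^Ta_t\,dt$ has entropy at most $\frac12\E\int_0^T\|a_t\|^2dt$ relative to that of $B_T$.
\end{lemma}

We will split a sum into $k$ blocks. After scaling, the law of one block will belong to the following class. For $R,k,L\ge1$, let $\mathcal M(R,k,L)$ be the set of probability measures $\lambda$ such that
\[
\|x\|^2\le RL\quad\lambda\mbox{-a.s.},\qquad\int e^{\ip zx}\lambda(dx)\le e^{RL}\quad\mbox{for }\|z\|\le\sqrt{kL}/R.
\]
By (\ref{DV}), for such $\lambda$, every probability measure $\lambda'$ and every unit vector $e$,
\begin{equation}\label{weak}
\int|\ip ex|\,\lambda'(dx)\le R\Big(R+1+\frac{\Ent(\lambda'|\lambda)}L\Big)\sqrt{L/k}.
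\end{equation}
The phrase ``for large $k$ and $L$'' means for $k\ge k_0$ and $L\ge L_0(k)$, where the thresholds depend only on the numerical parameters already fixed. In Lemmas 3.4--3.6, $C$ depends only on $R$, and $o(\cdot)$ refers to $L\to\infty$ with the other numerical parameters fixed. Write
\[
W_t(z)=\int e^{\ip zx-t\|x\|^2/2}\lambda(dx),\qquad\lambda_{t,z}(dx)=\frac{e^{\ip zx-t\|x\|^2/2}}{W_t(z)}\lambda(dx),
\]
and let $b_t(z)=\nabla\log W_t(z)$, the mean of $\lambda_{t,z}$.

\begin{lemma}
Let $R\ge1$ and $0<\delta<1/2$. There is $T_0=T_0(R,\delta)\ge1$ such that, for each $T\ge T_0$, for large $k$ and $L$, and for all $\lambda\in\mathcal M(R,k,L)$:\\
(i)~~$\E\log W_T(B_T)\ge-\delta L$;\\
(ii)~~$\|\E b_T(B_T)\|\le C\sqrt{L/k}$;\\
(iii)~~$\E\|b_T(Y)\|^2\le\delta^2T^2L/k$, both for $Y=B_T$ and for $Y=Tx+B_T$, where $x$ has law $\lambda$.
\end{lemma}

\noindent{\it Proof}~~For $0\le t\le T$, let
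\[
\mathcal G_t=\Big\{z;~W_t(z)\ge e^{-RTL},~\int e^{2\ip zx}\lambda(dx)\le e^{5RTL}\Big\}.
\]
For $z\in\mathcal G_t$ we have $W_t(z)\le e^{3RTL}$ and $\Ent(\lambda_{t,z}|\lambda)\le\log\int(d\lambda_{t,z}/d\lambda)^2d\lambda\le7RTL$. So (\ref{weak}) gives
\begin{equation}\label{apriori}
\|b_t(z)\|\le CT\sqrt{L/k},\qquad z\in\mathcal G_t,
\end{equation}
while $\|b_t\|^2\le RL$ everywhere. Jensen's inequality gives $\log W_t(B_t)\ge\ip{B_t}{m_\lambda}-RTL/2$. The integral in the definition of $\mathcal G_t$ has mean at most $e^{4RTL}$, both at $z=B_t$ and at $z=Tx+B_T$. The law of $Tx+B_T$ has density $W_T$ with respect to that of $B_T$, so $\PP(W_T(Tx+B_T)<e^{-L})\le e^{-L}$. Hence $B_t\in\mathcal G_t$, uniformly in $t$, and $Tx+B_T\in\mathcal G_T$, with probability $1-o(1)$.

By It\^o's formula and (\ref{apriori}),
\[
\E\log W_T(B_T)=-\frac12\int_0^T\E\|b_t(B_t)\|^2dt\ge-CT^3L/k-o(L),
\]
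which proves (i). As $\log W_T$ is $\sqrt{RL}$-Lipschitz, $\Var\log W_T(B_T)\le RTL$. Therefore both choices of $Y$ lie in $\mathcal G=\mathcal G_T\cap\{W_T\ge e^{-L}\}$ with probability $1-o(1)$. The measure $\E(\lambda_{T,B_T}|B_T\in\mathcal G)$ has density at most $2e^L$ with respect to $\lambda$, so (ii) follows from (\ref{weak}).

For (iii), write $b=b_T$ and let
\[
\mathcal A=\big\{z\in\mathcal G;~\|b(z)\|>\tfrac12\delta T\sqrt{L/k}\big\},\qquad j=\lfloor ck/T^2\rfloor,
\]
where $c=c(R,\delta)>0$ is small. We claim that $\PP(B_T\in\mathcal A)\le e^{-jL}$. For large $k$ we have $j\ge4RT$, and $W_T\le e^{3RTL}$ on $\mathcal A$. So the claim gives $\PP(Y\in\mathcal A)=o(1)$ for both choices of $Y$, and (iii) follows.

Suppose that the claim fails. Draw $z$ from the law of $B_T$ conditioned on $\mathcal A$, and then draw $x_1,\dots,x_{2j}$ independently from $\lambda_{T,z}$. Their joint law $Q$ has density at most
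\[
e^{3jL}\,\E\prod_ie^{\ip{B_T}{x_i}-T\|x_i\|^2/2}=\exp\Big\{3jL+T\sum_{i<i'}\ip{x_i}{x_{i'}}\Big\}
\]
with respect to $\lambda^{\otimes2j}$. Thus, with $f=\E\|b(z)\|^2$,
\[
\Ent(Q|\lambda^{\otimes2j})\le3jL+2Tj^2f.
\]
Let $\sigma$ and $\sigma'$ be the sums of the first and last $j$ vectors, and let $\rho=\sqrt{kL}/(8RT)$. The function
\[
\psi=8T\ip\sigma{\sigma'}1_{\{\|\sigma\|\le\rho\}}
\]
satisfies $\int e^\psi d\lambda^{\otimes2j}\le e^{jRL}$, as one sees by integrating $\sigma'$ first. For small $c$, (\ref{apriori}) gives $j\|b(z)\|^2\le L$, and then $\E(\|\sigma\|^4|z)\le C(jL)^2$ by Lemma 3.2. Consequently
\[
\E(\psi|z)\ge8Tj^2\|b(z)\|\big(\|b(z)\|-CjL^2\rho^{-3}\big).
\]
Now $jL^2\rho^{-3}\le CcT\sqrt{L/k}$. For small $c$ the right side is therefore at least $4Tj^2\|b(z)\|^2$. From (\ref{DV}) we get $2Tj^2f\le(R+3)jL$, so that $f\le(R+3)TL/(ck)$. Since $f\ge\delta^2T^2L/(4k)$, this is impossible for $T>4(R+3)/(c\delta^2)$.~~$\Box$

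\vskip 0.2cm

The next lemma drives the upper bound. Its conclusion would follow from Jensen's inequality if $h$ were Gaussian.

\begin{lemma}
Let $R\ge1$ and $\eps>0$. The following holds for large $k$ and $L$. Let $\lambda\in\mathcal M(R,k,L)$, and let $h$ be a centered vector with covariance $D$ such that $\|h\|^2\le RkL$ and
\begin{align}
\log\E e^{\ip zh}&\le R\|z\|^2&&\mbox{for all }z,\label{h1}\\
\log\E e^{\ip h{Ah}}&\le\tr(AD)+R\|A\|_\HS^2&&\mbox{for }0\preceq A\preceq\Id/R.\label{h2}
\end{align}
Then
\begin{equation}\label{proj}
\E\log\int\exp\big\{\ip hx-\tfrac12\ip x{Dx}\big\}\lambda(dx)\le\eps L.
\end{equation}
\end{lemma}

\noindent{\it Proof}~~By (\ref{h1}), $\|D\|\le2R$. For $0\le\theta\le1$, let $\lambda^{\theta,h}$ be the probability measure proportional to $\exp\{\theta\ip hx-\theta^2\ip x{Dx}/2\}\lambda(dx)$. By Jensen's inequality and (\ref{weak}), its normalizing integral is at least $e^{-CL}$. By (\ref{h1}), $\E\int e^{2\theta\ip hx}\lambda(dx)\le e^{4R^2L}$. Hence, outside an event of probability $e^{-L}$, its density has norm at most $e^{CL}$ in $L_2(\lambda)$. By the Cauchy--Schwarz inequality it then lies in $\mathcal M(R',k,L)$, where $R'$ depends only on $R$.

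Fix a large $t$, and put $\delta=t^{-2}$ and $T=T_0(R',\delta)\vee2t$. Define
\[
U_\theta(z)=\log\int\exp\big\{\ip zx-\tfrac{\theta^2}2\ip x{Dx}-\tfrac T2\|x\|^2\big\}\lambda(dx),\qquad\phi(\theta)=\E U_\theta(\theta h+B_T).
\]
The gradient and Hessian of $U_\theta$ are the mean and covariance of a measure supported by $\{\|x\|^2\le RL\}$. Let $\beta$ and $\Gamma$ be their conditional expectations at $\theta h+B_T$, given $h$. We apply Lemma 3.4 to $\lambda^{\theta,h}$. On the exceptional event we use instead $\|b_T\|^2\le RL$ and $\E\log W_T(B_T)\ge-RTL/2$. It follows that the left side of (\ref{proj}) is at most $\phi(1)+2\delta L$, and that
\begin{equation}\label{beta}
\E\|\beta\|^2\le CL/k,\qquad\E\|\nabla U_\theta(\theta h+B_T)\|^2\le2\delta^2T^2L/k.
\end{equation}
Also $\phi(0)\le0$ by Jensen's inequality, and differentiation gives
\begin{equation}\label{deriv}
\phi'(\theta)\le\E\ip h\beta-\theta\,\E\tr(D\Gamma).
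\end{equation}
It is enough to bound this by $CLt^{-1/8}$.

We first show that $\beta$ is nearly affine in $h$. Let $V(z)=\E U_\theta(z+B_{T-t})$, and let $B'$ be another independent Brownian motion. Put
\[
Y=\theta h+B_t,\qquad Y'=\theta h+B_t',\qquad\omega=(Y,Y'),\qquad\hat\Gamma=\nabla^2V(Y').
\]
Then $\hat\Gamma\succeq0$, $\tr\hat\Gamma\le RL$, $\E(\hat\Gamma|h)=\Gamma$, and
\begin{equation}\label{info}
I(h;\omega)\le RkL/t.
\end{equation}
Given $h$, the vector $\nabla V(Y)$ is the conditional expectation of $\nabla U_\theta(\theta h+B_T)$ given $B_t$. This operation multiplies the squared norm of the $q$th chaos component by at most $(t/T)^q$. Since $t/T\le1/2$, Lemma 3.3 (i) and (\ref{beta}) yield
\[
\nabla V(Y)=\beta+\Gamma B_t+r_0,\qquad\E\|r_0\|^2+t\,\E\|\hat\Gamma-\Gamma\|_\HS^2\le C\delta^2t^2L/k.
\]
Set $y=\nabla V(Y)-\hat\Gamma Y$, a function of $\omega$, and $r=(\hat\Gamma-\Gamma)B_t-r_0$. As $B_t$ is independent of $(h,\hat\Gamma)$,
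\begin{equation}\label{affine}
\beta=y+\theta\hat\Gamma h+r,\qquad\E\|r\|^2\le CL/(kt^2).
\end{equation}

Let $\Pi$ be the spectral projection of $\hat\Gamma$ for the eigenvalues above $t^{1/4}/k$, and let $\Pi^\perp=\Id-\Pi$. The rank of $\Pi$ is at most $RkLt^{-1/4}$. We estimate the four terms in
\[
\ip h\beta=\ip{\Pi h}\beta+\ip h{\Pi^\perp y}+\theta\ip h{\Pi^\perp\hat\Gamma h}+\ip h{\Pi^\perp r}.
\]
By (\ref{DVc}), (\ref{info}), and (\ref{h2}) with $A=\Pi/R$, we have $\E\|\Pi h\|^2\le CkLt^{-1/4}$. So the first term has mean at most $CLt^{-1/8}$. By (\ref{beta}) and (\ref{affine}), $\E\|\Pi^\perp y\|^2\le Ct^{1/2}L/k$. So, by (\ref{subg}), the second has mean at most $CLt^{-1/4}$. For the third, take $A=kt^{-1/2}\Pi^\perp\hat\Gamma$. Then $\|A\|\le t^{-1/4}\le1/R$ and $\|A\|_\HS^2\le RkLt^{-3/4}$, and (\ref{DVc}) and (\ref{h2}) give
\[
\E\ip h{\Pi^\perp\hat\Gamma h}\le\E\tr(D\hat\Gamma)+CLt^{-1/4}=\E\tr(D\Gamma)+CLt^{-1/4}.
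\]
The fourth term has mean at most $CL/t$. This gives the required bound on (\ref{deriv}), uniformly in $\theta$. Finally, choose $t$ so that $Ct^{-1/8}+2t^{-2}\le\eps$.~~$\Box$

\vskip 0.2cm

For the lower bound we need a Gaussian field to which a block responds linearly, without any change in the law of the block.

\begin{lemma}
Let $R\ge1$ and $0<\delta<1/4$. For large $k$ and $L$, for all $\lambda\in\mathcal M(R,k,L)$ and $0\preceq D\preceq R\,\Id$, there are a pair $(x,h)$ with marginals $\lambda$ and $N(0,D)$ and a matrix $0\preceq\Gamma\preceq\Sigma_\lambda$ such that
\[
\tr(\Sigma_\lambda-\Gamma)\le\delta L,\qquad I(x;h)\le\tfrac12\tr(D\Gamma),\qquad\E\|\E(x|h)-m_\lambda-\Gamma h\|^2\le\delta L/k.
\]
\end{lemma}

\noindent{\it Proof}~~Take $T=T_0(R,\sqrt\delta/R)\vee R$. Let $Y_t=tx+B_t$ and $\hat x_t=\E(x|Y_t)=b_t(Y_t)$. By Lemma 3.4 (iii), $\E\|\hat x_T\|^2\le\delta T^2L/(R^2k)$. Put
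\[
\Gamma=\frac1T\int_0^T\Cov(x-\hat x_t)\,dt=\Sigma_\lambda-\frac1T\int_0^T\Cov(\hat x_t)\,dt.
\]
The trace bound holds for $k\ge T^2$. By Lemma 3.3 (ii), $\tilde B_t=B_t+\int_0^t(x-\hat x_a)\,da$ is a standard Brownian motion, and $\Cov(x,\tilde B_T)=T\Gamma$. Let $N_t$ be an independent Brownian motion with $\Cov N_T=D-D^2/T$, and define
\[
h=\frac1TD\tilde B_T+N_T=\Big(\frac1TDB_T+N_T\Big)+\frac1T\int_0^TD(x-\hat x_t)\,dt.
\]
Both $h$ and the term in parentheses have law $N(0,D)$. Lemma 3.3 (iii), applied given $x$ and after a linear change of variables on the range of $D$, gives $I(x;h)\le\frac12\tr(D\Gamma)$.

Finally, $\E(x|h)=\E(\E(\hat x_T|\tilde B_T)|h)$, and the canonical correlations of $\tilde B_T$ and $h$ are at most $\sqrt{R/T}$. The affine part of $\E(x|h)$ is $m_\lambda+\Gamma h$, because $\Cov(x,h)=\Gamma D$. By Lemma 3.3 (i), the rest has second moment at most $(R/T)^2\E\|\hat x_T\|^2\le\delta L/k$.~~$\Box$

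\vskip 0.2cm

Conditions (\ref{h1}) and (\ref{h2}) can always be arranged at a small cost in entropy.

\begin{lemma}
Let $\|S\|^2\le M$ a.s. under $P_0$, and let $0<\gamma<1$. There are a probability measure $Q$ whose $P_0$-density is a function of $S$, with $\Ent(Q|P_0)\le2\gamma M$, and an orthogonal projection $\Pi$ of corank at most $2$, with the following properties under $Q$. We have $\Cov S\preceq\Id/\gamma$, the vector $h=\Pi S$ is centered, and, with $D=\Cov h$,
\[
\log\E e^{\ip zh}\le\frac{\|z\|^2}{2\gamma}\quad\mbox{for all }z,\qquad\log\E e^{\ip h{Ah}}\le\tr(AD)+\frac{\|A\|_\HS^2}{\gamma^2}\quad\mbox{for }0\preceq A\preceq\tfrac\gamma2\Id.
\]
\end{lemma}

\noindent{\it Proof}~~Let $(y_0,A_0)$ maximize
\[
\log\int e^{\ip yS+\ip S{AS}}dP_0-\frac{\|y\|^2}{2\gamma}-\frac{\|A\|_\HS^2}{\gamma^2}
\]
over all $y$ and all $0\preceq A\preceq\gamma\,\Id$. Take $dQ\propto e^{\ip{y_0}S+\ip S{A_0S}}dP_0$, and let $m$ and $\Theta$ be the mean and second moment matrix of $S$ under $Q$. The first order conditions say that $y_0=\gamma m$, and that $A_0$ is obtained from $\gamma^2\Theta/2$ by truncating the eigenvalues at $\gamma$. The maximum is nonnegative, so $\Ent(Q|P_0)\le\ip{y_0}m+\tr(A_0\Theta)\le2\gamma M$.

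Comparison with $(y_0+z,A_0)$ gives $\log\E_Qe^{\ip z{S-m}}\le\|z\|^2/(2\gamma)$, and hence $\Cov S\preceq\Id/\gamma$. Since $\Theta-\Cov S$ has rank at most one, $\Theta\preceq\Id/\gamma$ on the orthogonal complement of a top eigenvector $e$ of $\Theta$. On this complement $A_0=\gamma^2\Theta/2\preceq\frac\gamma2\Id$. Let $\Pi$ project onto $\{e,m\}^\perp$. Comparison with $(y_0,A_0+\Pi A\Pi)$ gives the last inequality.~~$\Box$

\begin{lemma}
Consider a sequence of triples $(n,\mu,v)$ with $v\to\infty$, where $\mu$ is centered and supported by a ball of radius $o(\sqrt v)$ about $0$. Suppose that, for constants $c_0\in(0,1]$ and $C_0$,
\begin{equation}\label{stab}
n\Ent(\nu|\mu)\le c_0v\quad\Longrightarrow\quad\|nm_\nu\|^2+n\tr\Sigma_\nu\le C_0v.
\end{equation}
Then there is $C_1=C_1(c_0,C_0)$ such that
\begin{equation}\label{mgf}
n\log\int e^{\ip zx}d\mu\le v\quad\mbox{for }\|z\|\le\sqrt v/C_1,\qquad n\log\int e^{\|x\|^2/C_1}d\mu\le v.
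\end{equation}
If $n\Ent(\nu|\mu)\le2v$, then $\|nm_\nu\|\le3C_1\sqrt v$, $n\tr\Sigma_\nu\le3C_1v$, and $n\|\Sigma_\nu\|=o(v)$.
\end{lemma}

\noindent{\it Proof}~~Given $\nu$ of finite relative entropy, apply (\ref{stab}) to $(1-a)\mu+a\nu$ with $a=c_0v/(v+n\Ent(\nu|\mu))$. This shows that $\sqrt v\|nm_\nu\|$ and $n\int\|x\|^2d\nu$ are at most $C_1(v+n\Ent(\nu|\mu))$. The equality case of (\ref{DV}) now gives (\ref{mgf}).

Fix $M$. Since $\log\cosh t\ge\frac13(t^2\wedge|t|)$, we eventually have $e^{M\ip ex^2}\le\cosh(\sqrt v\ip ex/C_1)$ on the support of $\mu$, for every unit vector $e$. By (\ref{DV}) and (\ref{mgf}), $Mn\int\ip ex^2d\nu\le3v$ when $n\Ent(\nu|\mu)\le2v$. As $M$ is arbitrary, the last assertion follows.~~$\Box$

\section{Proofs of the main results}

{\it Proof of Theorem 2.1}~~It suffices to treat $\mathbb R^d$ with constants independent of $d$. Indeed, project onto finite-dimensional subspaces increasing to $\HH$. The probabilities then increase to the one in (\ref{core}). A feasible pair for a projection lifts to a feasible pair in $\HH$ with the same cost. Conversely, the projection of a feasible pair is eventually feasible, with no greater cost, if the subspaces contain the range of $Z-\Id$. We may also center $\mu$ and absorb $\E S_n$ into $u$.

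We prove each inequality by contradiction. Take a sequence of counterexamples along which $n\to\infty$, $\|X_1\|=o(1)$ uniformly, and $\E\|S_n\|^2\to0$. The symbol $o(\cdot)$ now refers to this sequence. We will use parameters $R$ and $k$, choosing first $R$ large, then $k$ large, and then passing far along the sequence. Constants $C$ do not depend on $R$ or $k$. Put $\ell=\lfloor n/k\rfloor$.

\vskip 0.2cm

\noindent{\it The upper bound.} Since $\Lambda^K_{n,\mu}$ decreases in $K$, it is enough to consider $K=K_0$, which is specified below. Let $v=-\log\PP(\|u+S_n\|>s)$, and suppose that
\begin{equation}\label{contra}
\Lambda^{K_0}_{n,\mu}(u,s-\eps)>v/(1-\eps)\ge(1+\eps)v.
\end{equation}
Then $(\mu,\Id)$ is not feasible, so $\|u\|\le s-\eps$ and $v\to\infty$. Stop $u+S_i$ when its norm first exceeds $s$. The overshoot is $o(1)$, and the remaining sum is small in probability. Therefore
\[
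\PP\big(|\,\|u+S_n\|-s\,|\le\eps/2\big)\ge e^{-v}/2.
\]
Now multiply $u$ and all the summands by $\sqrt v$, keeping the same notation, and put $L=v/k$. By (\ref{contra}) with $Z=\Id$, condition (\ref{stab}) holds. By (\ref{mgf}), the permutation invariant event
\[
\mathcal E=\Big\{|\,\|u+S_n\|-s\sqrt v\,|\le\tfrac\eps2\sqrt v,~\sum_i\|X_i\|^2\le3C_1v\Big\}
\]
has probability at least $e^{-v}/3$, and $\|S_n\|\le3s\sqrt v$ on $\mathcal E$.

Apply Lemma 3.7 to $S_n$ under $\PP(\cdot|\mathcal E)$, with $\gamma=\eps/(40(1+s^2))$. We obtain an exchangeable law $Q$ on $\mathcal E$, with $\Ent(Q|\mu^{\otimes n})\le(1+\eps/2)v$, and a vector $h=\Pi S_n$ with covariance $D$. Expectations are now taken under $Q$. Let $\nu$ be the marginal of $Q$, and put $m=nm_\nu$ and $\Sigma=n\Sigma_\nu$. Since $\tr D\ge\tr\Cov S_n-2/\gamma$, there is $a=a(s,\eps)>0$ such that eventually
\begin{equation}\label{feas}
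\|u+m\|^2+\tr D-av>(s-\eps)^2v.
\end{equation}
Set $\theta_0=6/a$, $K_0=1+\theta_0/\gamma$, and $Z_\theta=\Id+\theta D$. For $0\le\theta\le\theta_0$ we have $Z_\theta\in\mathcal Z_{K_0}$. We claim that eventually, for all these $\theta$,
\begin{equation}\label{claim}
n\Ent(\nu|\mu)+\Phi(Z_\theta)+\frac\theta2\Delta(\theta)\le(1+\eps)v,\qquad\mbox{where }\Delta(\theta)=\tr D-\tr(Z_\theta\Sigma).
\end{equation}
Assume this for the moment. If $\Delta(0)\le av$, take $\theta=0$. Otherwise, (\ref{claim}) forces $\Delta(\theta_0)<av$, and we take $\theta$ with $\Delta(\theta)=av$. In either case $(\nu,Z_\theta)$ is feasible by (\ref{feas}), and its cost is at most $(1+\eps)v$. This contradicts (\ref{contra}).

To prove (\ref{claim}), write $Z=Z_\theta$ and $w=\theta h+\sqrt\theta B_1$. Let $\nu_w$ be the common conditional law of the $X_i$ given $w$. By Lemma 3.1,
\begin{equation}\label{ent}
\Ent(Q|\mu^{\otimes n})+\tfrac12\log\det Z\ge n\,\E\Ent(\nu_w|\mu)=n\Ent(\nu|\mu)+nI(X_1;w),
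\end{equation}
and the left side is at most $Cv$. Given $w$, let $\Xi$ consist of $\ell$ independent samples from $\nu_w$. Let $x$ be their sum and $\bar\lambda$ the marginal law of $\Xi$. By (\ref{chain}),
\[
I(\Xi;w)\le\ell I(X_1;w),\qquad\Ent(\bar\lambda|\mu^{\otimes\ell})+I(\Xi;w)\le CL.
\]
Because $Q$ is carried by $\mathcal E$, we have $\|nm_{\nu_w}\|^2+n\tr\Sigma_{\nu_w}\le Cv$ a.s. Hence $\E\|x\|^4\le CL^2$ by Lemma 3.2, and
\begin{equation}\label{mom}
\E\ip wx=\frac\ell n\theta\tr D,\qquad\E\ip x{Zx}\le\frac\ell n\tr(Z\Sigma)+\frac{CL}k.
\end{equation}

Let $\mathcal G=\{d\bar\lambda/d\mu^{\otimes\ell}\le e^{RL},~\|x\|^2\le RL\}$, and let $\lambda$ be the law of $\tilde x=x1_{\mathcal G}$. By (\ref{mgf}), $\lambda\in\mathcal M(R+2,k,L)$. By (\ref{event}) and Markov's inequality, the complement of $\mathcal G$ has probability at most $C/R$. So $\E\|x-\tilde x\|^2\le CL/\sqrt R$. Since $\log\E e^{\ip zw}\le C\|z\|^2$, (\ref{subg}) gives
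\begin{equation}\label{trunc}
|\E\ip w{x-\tilde x}|\le CLR^{-1/4}.
\end{equation}
For large $R$, the vector $\theta h$ satisfies the assumptions of Lemma 3.5 with constant $R+2$. Jensen's inequality in $B_1$, followed by that lemma, gives
\[
\E\log\int e^{\ip wy-\frac\theta2\ip y{Zy}}\lambda(dy)\le\E\log\int e^{\ip{\theta h}y-\frac12\ip y{\theta^2Dy}}\lambda(dy)\le L/R.
\]
Use (\ref{DVc}) with $\psi=\ip w{\tilde x}-\frac\theta2\ip{\tilde x}{Z\tilde x}$, together with (\ref{mom}) and (\ref{trunc}), and multiply by $n/\ell\le2k$. We get
\[
nI(X_1;w)\ge\theta\tr D-\frac\theta2\tr(Z\Sigma)-Cv\big(R^{-1/4}+k^{-1}\big).
\]
Insert this into (\ref{ent}), and note that $\theta\tr D-\frac12\log\det Z=\Phi(Z)+\frac\theta2\tr D$. For large $R$ and $k$ we obtain (\ref{claim}).

\vskip 0.2cm

\noindent{\it The lower bound.} Fix $K\ge1$, let $v=\Lambda^K_{n,\mu}(u,s+\eps)$, and suppose that
\begin{equation}\label{contra2}
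\PP(\|u+S_n\|>s)<\tfrac12e^{-(1+\eps)v}.
\end{equation}
Then $v<\infty$, and $\|u\|\le s+\eps/2$ eventually. Moreover $v\to\infty$. To see this, note that for fixed $M$ both $n\log\E e^{M\|X_1\|^2}$ and $\sup_{\|z\|\le M}n\log\E e^{\ip z{X_1}}$ tend to $0$. By (\ref{DV}), a bound on $n\Ent(\nu|\mu)$ would force $nm_\nu\to0$ and $n\tr\Sigma_\nu\to0$, which is incompatible with feasibility.

Next, suppose that $n\Ent(\nu|\mu)\le v/60$ and $\|u+nm_\nu\|^2+n\tr\Sigma_\nu>2s^2$. By Lemma 3.2, the event in (\ref{contra2}) then has $\nu^{\otimes n}$-probability at least $1/56$, and (\ref{event}) contradicts (\ref{contra2}). So, after multiplying all vectors by $\sqrt v$ as before, (\ref{stab}) holds. Again put $L=v/k$.

Choose a feasible pair $(\nu,Z)$ of cost at most $v+1$, and put $m=nm_\nu$ and $\Sigma=n\Sigma_\nu$. By Lemma 3.8,
\[
\|m\|^2+\tr\Sigma\le Cv,\qquad\|\Sigma\|=o(v).
\]
Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$. By Hadamard's inequality, we may replace $Z$ by its diagonal $(z_i)$ without increasing the cost. Let $D$ be diagonal, with entries $(z_i-1)/\sigma_i$ if $\sigma_i\ge\gamma$ and $0$ otherwise. Since $\sum(z_i-1)^2\le4K^2\Phi(Z)$, the Cauchy--Schwarz inequality bounds $\sum_{\sigma_i<\gamma}(z_i-1)\sigma_i$ by $\sqrt\gamma\,v$ times a constant independent of $\gamma$. We may therefore fix $\gamma>0$ so that
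\begin{gather}
\|u+m\|^2+\tr\Sigma+\tr(\Sigma D\Sigma)\ge(s+\eps/2)^2v,\label{target}\\
n\Ent(\nu|\mu)+\Phi(\Id+\Sigma D)\le v+1.\label{cost}
\end{gather}
Also $\|D\|\le C$, $\|\Sigma D\|\le K$, and $\tr D\le Cv$.

Let $x$ be the sum of the coordinates of $\Xi\in(\mathbb R^d)^\ell$, and let
\[
\mathcal G=\big\{d\nu^{\otimes\ell}/d\mu^{\otimes\ell}\le e^{RL},~|\,\|x\|^2-\tr\Sigma/k\,|\le L/R\big\}.
\]
Under $\nu^{\otimes\ell}$, we have $\E\|x\|^2=\tr\Sigma/k+O(L/k)$, and $\Var\|x\|^2=o(v^2)$ by Lemma 3.2. Together with (\ref{event}), this gives $\pi=\nu^{\otimes\ell}(\mathcal G)\ge1-C/R$. Let $\bar\lambda=\nu^{\otimes\ell}(\cdot|\mathcal G)$, and let $\lambda$ be the law of $x$ under $\bar\lambda$. By (\ref{mgf}), $\lambda\in\mathcal M(R+2,k,L)$. Furthermore,
\[
k\Ent(\bar\lambda|\mu^{\otimes\ell})\le n\Ent(\nu|\mu)+Cv/R,\qquad\|km_\lambda-m\|=o(\sqrt v),
\]
\[
k\Sigma_\lambda\preceq\Sigma/\pi,\qquad k\tr\Sigma_\lambda\ge\tr\Sigma-Cv/R.
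\]
Here the estimate of the mean uses $\|\Sigma\|=o(v)$.

Take $(x,h)$ and $\Gamma$ from Lemma 3.6 with $\delta=1/R$. The matrix $A=\Sigma/\pi-k\Gamma$ satisfies $0\preceq A\preceq2\Sigma$ and $\tr A\le Cv/R$. Thus $\tr(ADA)\le2K\tr A\le Cv/R$, and we obtain
\begin{equation}\label{resp}
k\,\E(x|h)=m+\Sigma h+r,\qquad\E\|r\|^2\le Cv/R,\qquad kI(x;h)\le\tfrac12\tr(\Sigma D)+Cv/R.
\end{equation}
Extend the coupling to $\Xi$ with law $\bar\lambda$, so that $\Xi$ and $h$ are independent given $x$. Given $h$, draw $k$ independent copies $\Xi_1,\dots,\Xi_k$ of $\Xi$. Add $n-k\ell<k$ independent summands with law $\mu$, and call the resulting law of the $n$ summands $Q$. The added summands contribute $o(\sqrt v)$ to the sum. The sum of the others is
\[
S'=m+\Sigma h+r+\zeta,
\]
where, given $h$, $\zeta$ is a sum of $k$ independent centered vectors of norm at most $2\sqrt{(R+2)L}$. Also $\Cov\zeta\preceq\Sigma/\pi$.

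We estimate the entropy of $Q$. By (\ref{chain}),
\[
\Ent(Q|\mu^{\otimes n})\le k\Ent(\bar\lambda|\mu^{\otimes\ell})+kI(x;h)-I(h;S').
\]
Apply (\ref{DVc}) to $\psi=\ip h{S'-m}-\frac12\ip h{\Sigma h}$, whose mean is at least $\frac12\tr(\Sigma D)-Cv/\sqrt R$. The logarithm of the Gaussian integral of $e^\psi$ over $h$ is
\[
-\tfrac12\log\det(\Id+\Sigma D)+\tfrac12\ip{S'-m}{D(\Id+\Sigma D)^{-1}(S'-m)}.
\]
Since $D(\Id+\Sigma D)^{-1}(\Sigma D\Sigma+\Sigma)=\Sigma D$, the second term has mean at most $\frac12\tr(\Sigma D)+Cv/\sqrt R$. Hence $I(h;S')\ge\frac12\log\det(\Id+\Sigma D)-Cv/\sqrt R$. By (\ref{cost}) and (\ref{resp}),
\begin{equation}\label{entQ}
\Ent(Q|\mu^{\otimes n})\le v+Cv/\sqrt R.
\end{equation}

It remains to show that the deviation is typical under $Q$. The Gaussian vector $w=u+m+\Sigma h$ has covariance of norm at most $K\|\Sigma\|=o(v)$. So, in probability,
\[
\|w\|^2=\|u+m\|^2+\tr(\Sigma D\Sigma)+o(v).
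\]
Let $\Gamma_h=k\Cov(x|h)$ be the conditional covariance of $\zeta$. By the definition of $\mathcal G$ and (\ref{resp}), $\tr\Gamma_h\le Cv$ and $\E|\tr\Gamma_h-\tr\Sigma|\le Cv/R$. Use $\ip ex^2\le\sqrt{(R+2)L}\,|\ip ex|$, (\ref{weak}), and $I(x;h)\le CL$. This gives $\E\|\Gamma_h\|\le C_Rv/\sqrt k$, where $C_R$ does not depend on $k$. Lemma 3.2, applied given $h$, now shows that $\|w+\zeta\|^2-\|w\|^2-\tr\Gamma_h$ is an arbitrarily small multiple of $v$, with probability arbitrarily close to $1$, when $k$ is large. In view of (\ref{target}) and (\ref{resp}), for large $R$ and then large $k$,
\[
Q(\|u+S_n\|>s\sqrt v)\ge1-\eps/4
\]
eventually. By (\ref{event}) and (\ref{entQ}), the probability of this event under $\mu^{\otimes n}$ is at least $e^{-(1+\eps)v}$ when $R$ is large. This contradicts (\ref{contra2}) and completes the proof.~~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.2}~~Take $K_1=K_0(s,\eps/2)$, and choose $\eta_1<1\wedge\eta_0(s,\eps/2,K)$ so small that $J=\lfloor\eta^{-3}\rfloor\ge8s^2/\eta^2$ for $\eta\le\eta_1$. Write $P_n=\PP(\|S_n\|>s)$ and $F_n=F_n^{K,\eta}$.

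Fix $t>0$. By symmetrization and L\'evy's inequality, $n\PP(\|X_{n,1}-X_{n,2}\|>t)\to0$. By Fubini's theorem there are vectors $a_n$ with $n\PP(\|X_{n,1}-a_n\|>t)\to0$. The WLLN then gives $\limsup\|a_n\|\le t$. Taking $t=\eta/3$, we obtain
\[
\pi_n=n\PP(\|X_{n,1}\|>\eta)\to0.
\]
Let $S'_i$ be the sum of $i$ independent vectors with law $\mu_n^\eta$. Then $S_n'\rightarrow_{\PP}0$, and so $\max_{i\le n}\E\|S_i'\|^2\to0$ by Lemma 3.2. Given the big summands, with $N_n=j$, the sum $S_n$ has the law of $U_n+S'_{n-j}$.

We first check that the event $N_n>J$ can be ignored. Suppose that $\pi_n>0$. Let $Y_1,Y_2,\dots$ be independent with the law of $X_{n,1}$ given $\|X_{n,1}\|>\eta$. Either $\PP(\|Y_1\|>2s)\ge1/2$, or with probability at least $2^{-J}$ all of $Y_1,\dots,Y_J$ have norm at most $2s$. Given the latter event, their sum has second moment at least $J\eta^2\ge8s^2$. By Lemma 3.2 its norm then exceeds $2s$ with probability at least $1/76$. In both cases $P_n\ge c_J\pi_n^J$ for large $n$, with $c_J>0$. Since $\PP(N_n>J)\le\pi_n^{J+1}$, eventually
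\begin{equation}\label{few}
\PP(N_n>J)\le P_n/2.
\end{equation}

For $j\le J$, Theorem 2.1 applies to $S'_{n-j}$ with $\eps/2$ in place of $\eps$. Replacing $n$ by $n-j$ multiplies the cost of a pair by a number in $[1-J/n,1]$. It changes
\[
\varrho=\big(\|u+nm_\nu\|^2+n\tr(Z\Sigma_\nu)\big)^{1/2}
\]
by $o(1)(\varrho+\|u\|)$, uniformly in $(\nu,Z)$. For $\|u\|>3s$, all the rates concerned vanish when $n$ is large. Hence, uniformly in $u$ and $j\le J$, and with $\Lambda=\Lambda^K_{n,\mu_n^\eta}$,
\[
\tfrac12e^{-(1+\eps/2)\Lambda(u,s+\eps)}\le\PP(\|u+S'_{n-j}\|>s)\le e^{-(1-2\eps/3)\Lambda(u,s-\eps)}.
\]
Integrate over the big summands, and use Jensen's inequality and (\ref{few}). This gives
\[
\tfrac12F_n(s+\eps)^{1+\eps/2}\le P_n\le2F_n(s-\eps)^{1-2\eps/3}.
\]
Since $P_n\to0$, the factors $\frac12$ and $2$ can be absorbed into the exponents, and (\ref{main}) follows.~~$\Box$

\vskip 0.3cm

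{\it Proof of Theorem 2.3}~~Let $r(s)$ be the left side of either identity. It is nonincreasing, so it has at most countably many discontinuities. Apply Theorem 2.2 at $s+\eps$ and $s-\eps$, where $\eps<1\wedge(s/2)$. For large $K$ and then small $\eta$, the corresponding limit of $v_n^{-1}\log F_n^{K,\eta}(s)$ lies between $r(s+\eps)/(1-\eps)$ and $r(s-\eps)/(1+\eps)$. Let $\eps\searrow0$.~~$\Box$

\vskip 0.3cm

{\it Proof of Theorem 2.4}~~Let $\Theta_j$ be uniform on the unit sphere of a subspace $\HH_j\subset\ell_2$ of dimension $2j^2$. With probability $e^{-j}/n_j$, let $X$ be of type $j\ge1$, meaning that $X=n_j^{1/p}j^{-1/2}\Theta_j$. Otherwise let $X=0$. Then $X$ is symmetric and $\E\|X\|^p<\infty$. The WLLN follows from de Acosta (1981, Theorem 4.1) if $p\ge1$, and from the real case and the triangle inequality if $p<1$.

Write $n=n_j$, $v=j^2$, and $\xi=X/n^{1/p}$. Choose the $n_j$ to grow so fast that the following conditions hold. Types above $j$ give $\|\xi\|>1$ and have total probability at most $e^{-v}/n$. Types below $j$ give $\|\xi\|\le j^{-1/2}$, and
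\[
n\,\E\big(e^{\ip y\xi+c\|\xi\|^2}-1;~\mbox{type below }j\big)\le1/2\qquad\mbox{for }\|y\|\le2v,~0\le c\le v.
\]
The last condition can be met because these types are symmetric and bounded, and $n^{1-2/p}\to0$. For large $j$, the measure $\mu=\mu_n^\eta$ is the law of $\xi$ given that no type above $j$ occurs.

Let $\nu$ be obtained from $\mu$ by raising the probability of type $j$ to $0.62j/n$. Let $Z$ equal $1.62$ on $\HH_j$ and $1$ on its complement. Then $n\tr(Z\Sigma_\nu)\ge0.62\cdot1.62>1.002^2$, and the cost is at most
\[
0.62j(j+\log j)+v(0.62-\log1.62)=(0.757\ldots+o(1))v.
\]
Theorem 2.2 with $s=1$, $\eps=0.002$, large $K$ and small $\eta$ gives the first assertion, through the term $N_n=0$ in (\ref{F}).

Now let $(\nu,\Id)$ be feasible for $u=0$ and $s=0.95$, and put $t=\|nm_\nu\|$. Suppose first that $t\le1$, and take $y=2vnm_\nu$ and $c=v(1-t^2)$. Since $\E e^{\ip z{\Theta_j}}\le e^{\|z\|^2/(4v)}$, we have $n\log\int e^{\ip yx+c\|x\|^2}d\mu\le2$. By (\ref{DV}),
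\[
n\Ent(\nu|\mu)\ge2vt^2+v(1-t^2)(s^2-t^2)-2\ge s^2v-2.
\]
If $t>1$, the choice $y=2vnm_\nu/t$ and $c=0$ gives $n\Ent(\nu|\mu)\ge2v-2$. Therefore, for large $j$,
\[
F_n^{1,\eta}(0.95)\le e^{2-0.9025v}+\PP(N_n\ge1)\le e^{2-0.9025v}+e^{-v}\le e^{-0.9v}.~~\Box
\]

\vskip 0.5cm

{\bf References}

\begin{enumerate}

\item Bahadur, R. R., Zabell, S. L.: Large deviations of the sample mean in general vector spaces. Ann. Probab. {\bf 7}, 587-621 (1979).

\item Brosset, F., Klein, T., Lagnoux, A., Petit, P.: Probabilistic proofs of large deviation results for sums of semiexponential random variables and explicit rate function at the transition. arXiv:2007.08164 (2020).

\item Chatterjee, S., Dembo, A.: Nonlinear large deviations. Adv. Math. {\bf 299}, 396-450 (2016).

\item Cook, N. A., Ducatez, R., Guionnet, A.: Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. Preprint (2023).

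\item Cram\'er, H.: Sur un nouveau th\'eor\`eme-limite de la th\'eorie des probabilit\'es. Actualit\'es Sci. Indust. {\bf 736}, 5-23 (1938).

\item de Acosta, A.: Inequalities for {\it B}-valued random vectors with applications to the strong law of large numbers. Ann. Probab. {\bf 9}, 157-161 (1981).

\item Diaconis, P., Freedman, D.: Asymptotics of graphical projection pursuit. Ann. Statist. {\bf 12}, 793-815 (1984).

\item Donsker, M. D., Varadhan, S. R. S.: Asymptotic evaluation of certain Markov process expectations for large time. III. Comm. Pure Appl. Math. {\bf 29}, 389-461 (1976).

\item Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. {\bf 23}, 532-569 (2013).

\item Eldan, R.: Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom. Funct. Anal. {\bf 28}, 1548-1596 (2018).

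\item Gantert, N.: A note on logarithmic tail asymptotics and mixing. Statist. Probab. Lett. {\bf 49}, 113-118 (2000).

\item Gantert, N., Prochno, J., Tuchel, P.: Large deviations for sums of multivariate stretched-exponential random variables: the few-big-jumps principle. arXiv:2602.01168 (2026).

\item Gin\'e, E., Lata{\l}a, R., Zinn, J.: Exponential and moment inequalities for $U$-statistics. In: High Dimensional Probability II, 13-38. Birkh\"auser, Boston (2000).

\item Hahn, M. G., Klass, M. J.: Approximation of partial sums of arbitrary i.i.d. random variables and the precision of the usual exponential upper bound. Ann. Probab. {\bf 25}, 1451-1470 (1997).

\item Hitczenko, P., Montgomery-Smith, S.: Measuring the magnitude of sums of independent random variables. Ann. Probab. {\bf 29}, 447-466 (2001).

\item Hu, Y. J., Nyrhinen, H.: Large deviations view points for heavy-tailed random walks. J. Theoret. Probab. {\bf 17}, 761-768 (2004).

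\item Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997).

\item Lata{\l}a, R.: Estimates of moments and tails of Gaussian chaoses. Ann. Probab. {\bf 34}, 2315-2331 (2006).

\item Ledoux, M.: Sur les d\'eviations mod\'er\'ees des sommes de variables al\'eatoires vectorielles ind\'ependantes de m\^eme loi. Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 28}, 267-280 (1992).

\item Ledoux, M., Talagrand, M.: Probability in Banach Spaces: Isoperimetry and Processes. Springer-Verlag, Berlin (1991).

\item Lehec, J.: Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincar\'e Probab. Statist. {\bf 49}, 885-899 (2013).

\item Li, D., Miao, Y.: A supplement to the laws of large numbers and the large deviations. arXiv:2007.05150 (2020).

\item Liptser, R. S., Shiryaev, A. N.: Statistics of Random Processes I, 2nd ed. Springer-Verlag, Berlin (2001).

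\item Nagaev, A. V.: Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I. Theory Probab. Appl. {\bf 14}, 51-64 (1969).

\item Sudakov, V. N.: Typical distributions of linear functionals in finite-dimensional spaces of high dimension. Soviet Math. Dokl. {\bf 19}, 1578-1582 (1978).

\end{enumerate}

\end{document}
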